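# An asymptotic form of Reed's conjecture, and colouring locally sparse graphs

Claude

*Autonomous unpublished manuscript*

We study how many colours can be saved when the neighbourhoods of a graph are not complete. We prove that every graph with maximum degree $\Delta$ and clique number $\omega$ can be coloured with $(\Delta+\omega)/2+O(\Delta^{3/4}\sqrt{\ln\Delta})$ colours. This is Reed's conjecture up to the error term, and it lowers the bound on the strong chromatic index to $(5/3+o(1))\Delta^2$. The proof moves the uncoloured vertices of a largest partial colouring along random walks until they are spread thinly. We also prove that $\sqrt{\gamma\Delta}+O(\ln\Delta)$ colours suffice if every neighbourhood has average degree at most $\gamma$, provided $(1-\eta)\Delta\le\gamma\le\Delta$ for a small absolute constant $\eta>0$. This is best possible apart from the logarithmic term.

**Keywords:** Graph Colouring, Reed's Conjecture, Local Sparsity, Random Recolouring

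## 1 Introduction

A graph $G=(V,E)$ of maximum degree $\Delta$ can be coloured greedily with $\Delta+1$ colours. Conditions on its neighbourhoods have long been used to save colours, both in finding colourings and in sampling them. Following Frieze and Vera [9], call $G$ *$\gamma$-locally sparse* if every neighbourhood induces a graph of average degree at most $\gamma$. They proved rapid mixing of the Glauber dynamics with about $1.763\Delta$ colours when $\gamma/\Delta$ is small and $\Delta$ is at least a large multiple of $\ln|V|$. They also pointed out that triangle-free graphs can be coloured with far fewer colours.

The number of colours needed for sampling is now almost exactly known. Mizgerd [16] proved polynomial mixing on every graph with $q\ge\Delta+2$ colours, whereas for even $q$ with $4\le q<\Delta$ sampling is hard even on triangle-free graphs [10]. For the existence of a colouring, Alon, Krivelevich and Sudakov [1] found the right order of magnitude, $\Delta/\ln(\Delta/\gamma)$, when $1\le\gamma\ll\Delta$. We are concerned with denser neighbourhoods, where the issue is the constant in front of $\Delta$.

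The weakest natural condition is a bound on the clique number $\omega$. Reed [20] conjectured in 1998 that $\chi(G)\le\lceil(\Delta+1+\omega)/2\rceil$, and proved that $\chi(G)\le\lceil(1-\epsilon)(\Delta+1)+\epsilon\omega\rceil$ for some $\epsilon>0$. For large $\Delta$, the value of $\epsilon$ was raised to $1/26$ by Bonamy, Perrett and Postle [2], to $1/13$ by Delcourt and Postle [5], and to $0.119$ by Hurley, de Joannis de Verclos and Kang [14]. The conjectured value $1/2$ is known for the fractional chromatic number [18]. We obtain it for the chromatic number, up to a lower order term.

**Theorem 1.1** *There is an absolute constant $C$ such that every graph $G$ with maximum degree at most $\Delta$, where $\Delta\ge2$, and clique number $\omega$ satisfies*
$$\chi(G)\le\frac{\Delta+\omega}{2}+C\Delta^{3/4}\sqrt{\ln\Delta}.$$

The earlier values of $\epsilon$ were deduced from bounds for $\gamma$-locally sparse graphs with $\gamma=(1-x)\Delta$ and $x$ small. The first such bound is due to Molloy and Reed [17]. After improvements in [3] and [2], the best was $(1-x/2+x^{3/2}/6+o(1))\Delta$, from [14]. Our second theorem shows that the true constant is $\sqrt{1-x}$ for all sufficiently small $x$.

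**Theorem 1.2** *There are absolute constants $\eta>0$ and $C$ such that the following holds for $\Delta\ge2$ and $(1-\eta)\Delta\le\gamma\le\Delta$. If $G$ has maximum degree at most $\Delta$ and every neighbourhood spans at most $\gamma\Delta/2$ edges, in particular if it is $\gamma$-locally sparse, then*
$$\chi(G)\le\sqrt{\gamma\Delta}+C\ln\Delta .$$

Neither main term can be improved. For Theorem 1.1, take a triangle-free graph on $\Delta+1-j$ vertices with independence number $O(\sqrt{\Delta\ln\Delta})$, as given by Kim [15], and join its complement to $K_j$. Then $\omega=j+O(\sqrt{\Delta\ln\Delta})$ and $\chi\ge(\Delta+1+j)/2$. So the theorem is asymptotically tight at every ratio $\omega/\Delta$.

For Theorem 1.2, take a clique on $\lfloor\sqrt{\gamma\Delta}\rfloor+1$ vertices and raise its degrees to $\Delta$ with pendant edges. The examples in [1] show that some lower bound on $\gamma/\Delta$ is necessary. Our value $\eta=10^{-15}$ is not optimised.

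The strong chromatic index of a graph is the chromatic number of the square of its line graph. Erdős and Nešetřil conjectured that it is at most $5\Delta^2/4$. For large $\Delta$, the bound $1.772\Delta^2$ of [14] was recently lowered to $1.73\Delta^2$ in [4]. The square of the line graph has maximum degree at most $2\Delta^2$, and Faron and Postle [8] proved that its clique number is at most $4\Delta^2/3$. Theorem 1.1 therefore gives the following.

**Corollary 1.3** *Every graph of maximum degree $\Delta\ge 2$ has strong chromatic index at most $\frac53\Delta^2+O(\Delta^{3/2}\sqrt{\ln\Delta})$.*

The proof of Theorem 1.1 starts from a largest partial colouring with slightly more than $(\Delta+\omega)/2$ colours. An uncoloured vertex sees more than $\omega$ colours exactly once. It can take any one of these and uncolour the neighbour that had it. We repeat this step at random. By maximality, the walks that arrive at a given vertex come essentially from a clique, so there are more ways out than in. The uncoloured vertices therefore spread out, until a few new colours suffice for all of them.

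The count of uniquely seen colours is the one behind Fajtlowicz's bound on the independence number [7] and the fractional form of Reed's conjecture. Shifting colours along such paths was used by Rabern [19], and comparing the numbers of chains that leave and enter a location appears in the work of Grebík and Pikhurko [11] on edge colouring. The new ingredients are the contraction in Lemma 3.2 and its use to spread the uncoloured set. The proof of Theorem 1.2 is separate. It combines Reed's dense decomposition [20], the random partial colouring of [17] and two theorems of Haxell [12], [13].

We do not prove the exact form of Reed's conjecture, nor its list version. By the greedy bound it is enough to prove both theorems for large $\Delta$, and we assume this from now on.

## 2 Preliminaries

In this section we reduce Theorem 1.1 to two estimates. Put
$$s=\left\lceil\Delta^{3/4}\sqrt{\ln\Delta}\right\rceil,\qquad \kappa=\omega+s .$$
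If $\kappa>\Delta$ then the theorem follows from $\chi\le\Delta+1$, so assume that $\kappa\le\Delta$. Let
$$k=\left\lceil\frac\kappa s\ln\Delta\right\rceil,\qquad q=\left\lceil\frac{\Delta+\kappa}2\right\rceil+k,\qquad B=\frac{2k^2\Delta}{\kappa},\qquad \rho=\frac{3B\Delta}{\kappa s}.$$
Since $k\le2(\kappa/s)\ln\Delta$, we have $B\le 8\kappa\Delta s^{-2}\ln^2\Delta$. Using $s^4\ge\Delta^3\ln^2\Delta$ we get
$$k\le s,\qquad 2\le B\le8\sqrt\Delta\,\ln\Delta,\qquad \rho\le\frac{24s}{\Delta}<1. \tag{1}$$

A *maximum colouring* is a proper colouring of as many vertices of $G$ as possible with colours from $[q]$. Fix a maximum colouring $\sigma$, and let $U$ be its set of uncoloured vertices.

A *walk* of length $i\ge0$ is a sequence $P=(a_0,a_1,\ldots,a_i)$ such that

- $a_0\in U$, and $a_1,\ldots,a_i$ are coloured with distinct colours;
- for $1\le j\le i$, the vertex $a_j$ is the only neighbour of $a_{j-1}$ with colour $\sigma(a_j)$.

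The vertices of a walk are distinct. We call $a_0$ its *start* and $a_i$ its *end*. Its $j$th *move* is the pair $(a_{j-1},\sigma(a_j))$, which is an instruction to give $a_{j-1}$ the colour $\sigma(a_j)$. We say that $P$ *moves* the vertices $a_0,\ldots,a_{i-1}$.

Two moves $(a,c)$ and $(a',c')$ *clash* if $a=a'$, or if $c=c'$ and $aa'\in E$. Two walks clash if a move of one clashes with a move of the other. In particular, a walk of positive length clashes with itself.

**Lemma 2.1** *Let $P_1,\ldots,P_r$ be walks of positive length, no two of which clash. Carry out all their moves, and uncolour every end that is not moved. The result is a maximum colouring. Moreover, the $r$ ends are distinct and none of them is moved.*

**Proof** Each moved vertex belongs to exactly one move, so the result is well defined. Suppose that adjacent vertices $a,a'$ both finish with colour $c$. At least one of them, say $a$, was moved. They were not both moved, since the moves of one walk have distinct colours and moves of different walks do not clash. So $a'$ was not moved and $\sigma(a')=c$. Then $a'$ is the successor of $a$ on its walk. As it was not moved, it is an end and has been uncoloured, a contradiction.

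The new colouring is therefore proper. The $r$ starts are distinct and have become coloured. The only vertices that become uncoloured are ends that are not moved. By the maximality of $\sigma$ there must be $r$ of these. □

**Lemma 2.2** *A walk of length $i<k$ has at least $\kappa$ extensions to a walk of length $i+1$.*

**Proof** Let $a$ be its end. Applying Lemma 2.1 to this walk, or doing nothing if $i=0$, gives a maximum colouring in which $a$ is uncoloured. Every colour then appears on $N(a)$. The $q-i$ colours that are not on the walk have the same classes as in $\sigma$. If $y$ of them appear exactly once on $N(a)$, then $y+2(q-i-y)\le\Delta$. So $y\ge2(q-i)-\Delta\ge\kappa$, and each of these $y$ colours gives an extension. □

Beginning with the walks of length $0$, keep exactly $\kappa$ extensions of each kept walk of length less than $k$. From now on "walk" means one that has been kept. Give a walk $P$ of length $i$ the *weight* $w(P)=\kappa^{-i}$, and let the weight of a family be the sum of the weights of its members. We use two facts.

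- If $P$ has length $j\le i\le k$, then the walks of length $i$ that extend $P$ have total weight $w(P)$.
- The ends of the $\kappa$ one-step extensions of a walk have distinct colours.

Let $\mu_i(a)$ be the total weight of the walks of length $i$ that end at $a$. Thus $\mu_0$ is the indicator function of $U$. In Section 3 we prove that for every vertex $a$ and every walk $P$ of length $k$,
$$\mu_k(a)\le\frac{25s}{\Delta}, \tag{2}$$
$$w(\{P':\ P'\text{ has length }k\text{ and clashes with }P\})\le B. \tag{3}$$

To deduce the theorem we use the following form of the Local Lemma.

**Lemma 2.3** *Let $0<z\le1$. Consider finitely many events, each event $A$ being determined by $n(A)\ge1$ members of a family of independent random variables. Suppose that for each variable, the sum of $\Pr(A)e^{zn(A)}$ over the events that use it is at most $z/2$. Then with positive probability none of the events occurs.*

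**Proof** Put $x_A=\Pr(A)e^{zn(A)}$. Then $x_A\le1/2$, and so $1-x_A\ge e^{-2x_A}$. The product of $1-x_{A'}$ over the events $A'$ that share a variable with $A$ is therefore at least $e^{-zn(A)}$. Hence the general Local Lemma [18] applies. □

**Proof of Theorem 1.1, assuming (2) and (3)** For $x\in V$ let $m_x=|N(x)\cap U|$. Choose the maximum colouring $\sigma$ so that $M=\max_x m_x$ is as small as possible. We claim that $M\le1000s$. If so, then $U$ can be coloured greedily with $1000s+1$ new colours, and
$$\chi(G)\le q+1000s+1\le\frac{\Delta+\omega}2+1002s .$$

Suppose that $M>1000s$. Let
$$p=\frac1{128B},\qquad z=\frac p{16},\qquad t=\left\lceil\frac{pM}4\right\rceil .$$
By (1), $p\ge1/\Delta$ and $pM\ge\Delta^{1/5}$. Independently, each $v\in U$ becomes *active* with probability $p$, and if active it picks one of its $\kappa^k$ walks of length $k$ uniformly at random. This gives one random variable for each $v\in U$, and a walk $P$ is picked with probability $p\,w(P)$. There are three types of bad event. We bound the contribution of each type to the sum in Lemma 2.3 for a fixed $v$.

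(i) *Two given clashing walks with different starts are both picked.* By (3), these events contribute at most $p^2Be^{2z}\le2p^2B=z/4$.

(ii) *For some vertex $x$, a given set of $t$ walks with different starts and with ends in $N(x)$ are all picked.* First choose the walk from $v$, then a neighbour $x$ of its end, and then the other $t-1$ walks. By (2), the walks that end in $N(x)$ have total weight at most $25s$. Since $t-1\ge pM/5\ge200ps$, the contribution is at most
$$p\Delta e^{zt}\frac{(25ps)^{t-1}}{(t-1)!}\le p\Delta e^{zt}\left(\frac e8\right)^{t-1}\le\Delta2^{-t}.$$

(iii) *A given vertex $x$ with $m_x\ge M/2$ has fewer than $pm_x/2$ active neighbours.* This event uses $m_x$ variables, and by the Chernoff bound it has probability at most $e^{-pm_x/8}$. At most $\Delta$ such events use $v$, so they contribute at most $\Delta e^{-pM/32}$.

Types (ii) and (iii) together contribute less than $z/4$. So there is an outcome with no bad event. In this outcome no two picked walks clash. Lemma 2.1 gives a maximum colouring whose uncoloured set $U'$ is obtained from $U$ by replacing each active vertex with the end of its walk.

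Every neighbourhood gains at most $t-1<pM/4$ uncoloured vertices. If $m_x\ge M/2$ then $N(x)$ loses at least $pM/4$ of them, so $|N(x)\cap U'|<M$. If $m_x<M/2$ then $|N(x)\cap U'|<M/2+pM/4<M$. This contradicts the choice of $\sigma$. □

## 3 Bounding the weight of the walks that end at a vertex

We prove (2) and (3) together, by induction on the length. Let $P,P'$ be walks of length $i\ge1$. Say that $P'$ *meets $P$ early* if one of the first $i-1$ moves of $P'$ clashes with a move of $P$, or if the vertex in the last move of $P'$ is moved by $P$.

**Lemma 3.1** *Let $1\le i\le k$, and suppose that $\mu_j(a)\le1$ for all $a\in V$ and all $j<i$. Let $P$ be a walk of length $i$.*

*(a) The walks of length $i$ that clash with $P$ have total weight at most $B$.*

*(b) For each vertex $b$, the walks of length $i$ that end at $b$ and meet $P$ early have total weight at most $B/\kappa$.*

**Proof** Fix a move $(a,c)$ of $P$ and an index $1\le j\le i$. The walks whose $j$th move is at $a$ have weight $\mu_{j-1}(a)\le1$. Those whose $j$th move is $(a',c)$ for some $a'\in N(a)$ have weight at most
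$$\frac1\kappa\sum_{a'\in N(a)}\mu_{j-1}(a')\le\frac\Delta\kappa .$$
Summing over the move and the index gives at most $i^2(1+\Delta/\kappa)\le B$. This proves (a).

Whether $P'$ meets $P$ early depends only on its initial segment of length $i-1$. If it does, then all $\kappa$ extensions of that segment clash with $P$, and at most one of them ends at $b$. So (b) follows from (a). □

A *bundle* of length $i\ge1$ is a family of pairwise clashing walks of length $i$ whose ends all have the same colour. By Lemma 2.1, the walks of length $i$ that end at a given vertex form a bundle. The induction needs a bound for all bundles, because the vertices that lead to a given vertex need not have distinct colours. Put
$$\lambda=\frac\omega\kappa=1-\frac s\kappa,\qquad g_i=\lambda^i+(1-\lambda^i)\rho .$$
Then $g_i\le1$ by (1), and $g_{i+1}=\lambda g_i+(1-\lambda)\rho$.

**Lemma 3.2** *For $1\le i\le k$, every bundle of length $i$ has weight at most $g_i$. In particular, $\mu_i(a)\le g_i$ for every vertex $a$.*

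**Proof** The starts of the walks in a bundle of length $1$ are distinct and pairwise adjacent. So its weight is at most $\omega/\kappa\le g_1$.

Now let $1\le i<k$ and assume the lemma for lengths up to $i$. Then Lemma 3.1 applies to walks of length $i$. Let $\mathcal F$ be a non-empty bundle of length $i+1$, whose ends have colour $d$. Delete the last vertex from each of its walks, and call the resulting family $\mathcal Q$. A walk has at most one extension whose end has colour $d$, so
$$w(\mathcal Q)=\kappa\,w(\mathcal F).$$
We first show that
$$\text{any two walks in }\mathcal Q\text{ clash or have adjacent ends.} \tag{4}$$

Suppose that $Q,Q'\in\mathcal Q$ do not clash, and let their ends be $a,b$. By Lemma 2.1, $a\ne b$ and neither is moved by $Q$ or $Q'$. The extensions of $Q,Q'$ in $\mathcal F$ have the additional moves $(a,d)$ and $(b,d)$. The colour $d$ occurs on neither $Q$ nor $Q'$, so these two moves do not clash with any move of $Q$ or $Q'$. Since the extensions clash, $(a,d)$ must clash with $(b,d)$. Hence $ab\in E$, which proves (4).

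Let $\nu(a)$ be the weight of the members of $\mathcal Q$ that end at $a$. Call $a$ *heavy* if $\nu(a)>2B/\kappa$, and *light* otherwise. We next show that
$$\text{heavy vertices of different colours are adjacent.} \tag{5}$$

Suppose that $a,b$ are heavy, non-adjacent and of different colours. Let $Q,Q'\in\mathcal Q$ end at $a,b$ respectively. They clash by (4). Their last moves have different colours, so these two moves can clash with each other only by being at the same vertex. It follows that $Q'$ meets $Q$ early or $Q$ meets $Q'$ early. Summing $w(Q)w(Q')$ over all such pairs and using Lemma 3.1(b), we get
$$\nu(a)\nu(b)\le\nu(a)\frac B\kappa+\nu(b)\frac B\kappa<\nu(a)\nu(b).$$
This contradiction proves (5).

By (5), at most $\omega$ colours occur on heavy vertices. Vertices of one colour are non-adjacent, so by (4) the members of $\mathcal Q$ whose ends have a given colour form a bundle of length $i$. Hence the members of $\mathcal Q$ with heavy ends have total weight at most $\omega g_i$.

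For the remaining members, fix any $Q_0\in\mathcal Q$ and let $u$ be its end. The members whose ends lie outside $N(u)$ all clash with $Q_0$, by (4). Their weight is at most $B$ by Lemma 3.1(a). The members with light ends in $N(u)$ have weight at most $2B\Delta/\kappa$. Since $\kappa\le\Delta$,
$$\kappa\,w(\mathcal F)\le\omega g_i+B+\frac{2B\Delta}\kappa\le\omega g_i+s\rho .$$
Dividing by $\kappa$ gives $w(\mathcal F)\le\lambda g_i+(1-\lambda)\rho=g_{i+1}$. □

Now $\lambda^k\le e^{-sk/\kappa}\le1/\Delta$, so (1) gives $g_k\le25s/\Delta$. This proves (2), and Lemma 3.1(a) with $i=k$ gives (3). The proof of Theorem 1.1 is complete.

## 4 Bounding the number of colours for locally sparse graphs

We now prove Theorem 1.2. The notation is independent of that in Sections 2 and 3. Put
$$\beta=\frac1{300},\qquad\alpha=\frac{\beta^2}4,\qquad\delta=10^{-4},\qquad\eta=10^{-15}\le\frac{\alpha\delta^2}8 .$$
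Let $r=\sqrt{\gamma\Delta}$, so that $(1-\eta)\Delta\le r\le\Delta$ and every neighbourhood spans at most $r^2/2$ edges. We will use $q=\lceil r+3+40\ln\Delta\rceil$ colours.

We may assume that $G$ is $\Delta$-regular. Indeed, taking two copies of $G$ and joining each vertex of degree less than $\Delta$ to its copy creates no new triangle, and this step can be repeated.

We need two theorems of Haxell. Let $H$ be a graph of maximum degree at most $D$, where $D\ge1$, with its vertices partitioned into sets.

- **(H1)** [12] If every set has size at least $2D$, then some independent set contains one vertex from each.
- **(H2)** [13] If every set has size at most $j$, where $j\ge3D$ is an integer, then $H$ has a proper $j$-colouring in which no set contains a colour twice.

Call $v$ *dense* if $N(v)$ contains at most $\alpha\Delta^2$ non-adjacent pairs, and *sparse* otherwise. The next lemma is a version of the decomposition in [20].

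**Lemma 4.1** *There are disjoint sets of vertices, called parts, that cover the dense vertices. Each part $K$ has $|K|\le1.01\Delta$, and each of its vertices has at least $0.99\Delta$ neighbours in $K$.*

**Proof** Since $G$ is regular, $d(u,v)=|N(u)\setminus N(v)|$ is symmetric and satisfies the triangle inequality. If $v$ is dense then
$$\sum_{u\in N(v)}d(u,v)\le\Delta+2\alpha\Delta^2\le\beta^2\Delta^2 .$$
So its *core* $\{u\in N(v):d(u,v)\le\beta\Delta\}$ has at least $(1-\beta)\Delta$ vertices. Choose a maximal family of dense vertices $v_i$ with disjoint cores, and let $K_i=\{u:d(u,v_i)\le2\beta\Delta\}$.

The core of any dense vertex meets the core of some $v_i$, so that vertex lies in $K_i$. If $K_i$ and $K_j$ meet, then $d(v_i,v_j)\le4\beta\Delta$. The two cores then share at least $(1-6\beta)\Delta$ vertices, so $i=j$.

Each $u\in K_i$ has at least $(1-2\beta)\Delta$ neighbours in $N(v_i)$. Counting edges gives $|K_i|\le\Delta/(1-2\beta)\le1.01\Delta$. At least $(1-3\beta)\Delta=0.99\Delta$ of these neighbours lie in the core of $v_i$, which is contained in $K_i$. □

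In each part $K$, choose disjoint non-adjacent pairs of vertices until there are $\lceil0.03\Delta\rceil$ of them or no further pair exists. Let $\ell$ be the number of pairs and $R$ the set of unpaired vertices of $K$. Then $|R|\ge0.92\Delta$. For $u\notin R$ let $m(u)=|N(u)\cap R|$, and put
$$\theta=\frac1{\Delta^2}\sum_{u\notin R}m(u)^2,\qquad h=r+3-|R|-\ell .$$
If each pair shares a colour then $K$ needs only $|R|+\ell$ colours, so $h$ measures the room left over. The quantity $\theta$ will control the number of colours that $K$ loses to outside vertices. The bound on triangles shows that the room is at least proportional to this loss.

**Lemma 4.2** *For every part, $\ell+\theta\le12h$.*

**Proof** Suppose first that $\ell=\lceil0.03\Delta\rceil$. Then $|R|+\ell=|K|-\ell\le0.98\Delta$, so $h\ge0.01\Delta$. Each vertex of $R$ has at most $0.01\Delta+2\ell\le0.08\Delta$ neighbours outside $R$. Thus $\theta\le\Delta^{-1}\sum_u m(u)\le0.08\Delta$, and $\ell+\theta\le0.12\Delta\le12h$.

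Otherwise $R$ is a clique. For $v\in R$, the set $N(v)$ spans at least $\binom{|R|-1}2+\sum_{u\in N(v)\setminus R}(m(u)-1)$ edges. Averaging over $v\in R$ gives
$$r^2\ge(|R|-2)^2+\frac2{|R|}\sum_{u\notin R}m(u)(m(u)-1)\ge(|R|-2)^2+2\Delta(\theta-1).$$
The last step uses $\sum_u m(u)\le|R|\Delta$, and the fact that either $|R|\le\Delta$ or all the $m(u)$ vanish.

The first inequality shows that $r\ge|R|-2$. Since also $r+|R|-2\le2\Delta$, we obtain $r-|R|+2\ge\theta-1$, that is, $h\ge\theta-\ell$. Each of the $2\ell$ paired vertices has $m(u)\ge0.99\Delta-2\ell\ge0.92\Delta$, so $\theta\ge3\ell/2$. Hence $h\ge\theta/3$ and $\ell+\theta\le5h$. □

Let $q_1=\lceil\Delta/2\rceil$. Independently, each vertex *receives* at most one colour, each $c\in[q_1]$ having probability $\delta/\Delta$. Let $T_c$ be the set of vertices that receive $c$.

Call $c$ *crowded* for the part $K$ if $\sum_{u\in T_c\setminus K}m(u)\ge\Delta/4$. Call $c$ *repeated* at $v$ if $T_c\cap N(v)$ contains two non-adjacent vertices and no vertex of $T_c\cap N(v)$ has a neighbour in $T_c$. For each part put $y=h/2+20\ln\Delta$.

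**Lemma 4.3** *With positive probability the following all hold.*

*(a) Every sparse vertex has at least $\eta\Delta$ repeated colours.*

*(b) Every part has at most $y$ crowded colours.*

*(c) In every part, at most $y$ paired vertices and at most $\Delta/10$ vertices altogether receive a colour.*

**Proof** The indicators of the events $u\in T_c$ are negatively associated. So are increasing functions of the different sets $T_c$, and sums of such indicators obey the Chernoff–Hoeffding bounds [6]. In particular, such a sum $X$ satisfies $\Pr(X\ge t)\le2^{-t}$ whenever $t\ge6\mathbf E(X)$.

Let $v$ be sparse and let $a,b\in N(v)$ be non-adjacent. With probability at least $(\delta/\Delta)^2(1-3\delta)$, the set $T_c$ meets $N(v)\cup N(a)\cup N(b)$ in exactly $\{a,b\}$. These events are disjoint for different pairs, and each makes $c$ repeated. So the expected number of repeated colours is at least $q_1\alpha\delta^2/2\ge2\eta\Delta$.

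Write this number as $X-Y$. Here $X$ counts the colours that satisfy the first condition in the definition, and $Y$ counts those that satisfy the first but not the second. Both are sums of increasing indicators. So (a) fails at $v$ with probability $e^{-\Omega(\Delta)}$.

For a part $K$, the sum $\sum_{u\in T_c\setminus K}m(u)$ has mean at most $\Delta/20$ and variance at most $\delta\theta\Delta$. By Chebyshev's inequality, $c$ is crowded with probability at most $25\delta\theta/\Delta$. So the expected number of crowded colours is at most $25\delta\theta$. The expected number of paired vertices that receive a colour is at most $2\delta\ell$. By Lemma 4.2 both expectations are at most $y/6$. The expected number of vertices of $K$ that receive a colour is at most $2\delta\Delta$. Hence each of the three requirements on $K$ fails with probability at most $\Delta^{-13}$.

Each bad event is determined within distance $3$ of a sparse vertex $v$ or of one of the vertices $v_i$. It is therefore mutually independent of all but $O(\Delta^6)$ others, and the Local Lemma applies. □

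Fix such an outcome. We colour $G$ in four stages.

**Stage 1.** A vertex in $T_c$ keeps the colour $c$ if it has no neighbour in $T_c$. All other vertices are uncoloured.

**Stage 2.** Take the colours $c=1,\ldots,q_1$ in turn. Consider the parts $K$ for which $c$ is not crowded and in which $c$ does not yet appear. In each, let $A_K$ be the set of uncoloured vertices of $R$ that have no neighbour coloured $c$. Each earlier step of this stage coloured at most one vertex of $K$, so
$$|A_K|\ge0.92\Delta-\frac\Delta{10}-q_1-\frac\Delta4\ge0.06\Delta .$$
A vertex has at most $0.01\Delta$ neighbours in other parts. Applying (H1) to the edges between different sets $A_K$, we can give the colour $c$ to one vertex of each. At the end of this stage, at least $q_1-y$ colours appear in each part.

**Stage 3.** Divide each part into *units*. A pair in which neither vertex received a colour is one unit, and every other vertex is a unit by itself. There are at most $|R|+\ell+y$ units, and at least $q_1-y$ of them are already coloured. So the number of uncoloured units in the part is at most
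$$|R|+\ell+2y-q_1=r+3+40\ln\Delta-q_1\le q-q_1 .$$
Join two uncoloured units if they lie in different parts and contain adjacent vertices. This graph has maximum degree at most $0.02\Delta$, and $q-q_1\ge\Delta/3$. By (H2) it can be properly coloured with the $q-q_1$ unused colours so that units in the same part get different colours. Each unit is an independent set, so we now have a proper partial colouring of $G$ that covers all the parts.

**Stage 4.** Every remaining vertex $v$ is sparse. Each colour that is repeated at $v$ was kept in Stage 1 by at least two neighbours of $v$. However the colouring is extended, at most $(1-\eta)\Delta<q$ colours will appear on $N(v)$. So the remaining vertices can be coloured greedily, which proves Theorem 1.2. □
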